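# Objectivity of observables with finitely many observers: exact information bounds for noisy inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Darwinism predicts that observers who probe a system through fragments of its environment learn no more than the outcome of one common measurement. Existing model-independent proofs are approximate, with errors that decay polynomially in the number $N$ of fragments. Here we show that, for finite-dimensional systems and noisy inputs, an informational form of this prediction holds exactly at finite $N$. For every channel there is one measurement that reproduces the mean of any observable read from a randomly chosen fragment, with no larger variance, on all inputs whose eigenvalues are at least $100/N$. For ensembles of such inputs, the average accessible information of the fragments never exceeds the information in this measurement. In dimension at least three, the threshold is optimal up to a constant factor. For the Holevo information, the same comparison holds on every set of fragments, up to an error exponentially small in the size of the set. Finally, for every full-rank state with non-zero discord, the minimal average loss of correlations under redistribution to $N$ parties converges to the discord exponentially fast, and no faster.

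## 1. Introduction

Different people who look at the same object usually learn the same things about it. Quantum theory does not make this obvious, since a quantum system can be interrogated in many incompatible ways. Quantum Darwinism [1] explains it by noting that observation is indirect: each observer holds a small fragment of the environment, and only classical information can be present in many fragments at once.

Brandão, Piani and Horodecki [2] showed that part of this picture is independent of the dynamics. They called it *objectivity of observables*: observers have access at most to the outcome of a single measurement on the system. They proved that most of the channels from a $d$-dimensional system to $N$ fragments are close, in diamond norm, to measure-and-prepare channels built on one positive operator-valued measure (POVM). Qi and Ranard [3] reduced the error to order $(d^5\ln d/N)^{1/2}$, and Knott *et al.* [4] treated energy-constrained systems. More recently, Jeronimo, Wu and Xu obtained related de Finetti bounds of order $(d/N)^{1/2}$ in trace norm [5], and $(\ln d/N)^{1/2}$ under local operations and classical communication [6].

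Colafranceschi, Lami, Adesso and Tufarelli [7] refined the energy-constrained bounds and asked how fast objectivity really emerges. For a pure loss channel they found that the diamond norm error is at least $1/(2N)$. In that norm, therefore, objectivity need not be reached at any finite $N$.

The diamond norm asks that the common measurement *simulate* each fragment. The physical claim is that it be *at least as informative* as the fragments. In this paper we show that the second property behaves very differently from the first. All Hilbert spaces are finite-dimensional, and no bound depends on the dimensions of the fragments.

Specifically, in Section 2 we consider inputs bounded below by a fixed positive definite operator. Once $N$ passes an explicit threshold, one POVM is at least as good as the average observer, with no error term, as measured by variance, Fisher information and accessible information. For inputs depolarised by a fixed amount, the threshold is linear in $d$. We also show that, however large the environment, only a bounded number of fragments can have appreciably more Holevo information than this POVM provides. In Section 3 we test the threshold against an erasure channel and find that its order is optimal for $d\ge3$.

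Our last result concerns quantum discord [8,9]. Discord is the limit, as $N\to\infty$, of the minimal average loss of mutual information when one share of a state is redistributed to $N$ parties [2,7]. Streltsov and Zurek [10] showed that two parties suffice for pure states, but not for mixed states in general. The estimates in [2,7] decay at best polynomially. In Section 4 we prove that, for every full-rank state with non-zero discord, the gap is positive for all $N$ and decays exponentially.

The main text outlines the arguments, and complete proofs are given in the appendices.

## 2. Objectivity of observables at a finite number of fragments

Let $A$ be a system of dimension $d$, and let $\Lambda$ be a channel from $A$ to $B_1\otimes\dots\otimes B_N$. We write $\Lambda_j$ for its marginal on $B_j$ and $\Lambda^\dagger$ for its adjoint. For a POVM $M=\{M_l\}_l$ and a real function $f$ of its outcome, we set $M[f]=\sum_l f(l)M_l$. Logarithms are natural.

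**Definition 1.** For a positive definite operator $H$ on $A$ and a number $E\ge d$, let
$$
\mathcal S_{H,E}=\{\rho\text{ a state on }A:\ \rho\ge H^{-1},\ \operatorname{Tr}\rho H\le E\}.
$$

This set is convex. The second condition is an energy constraint, as in [7]. The first requires some noise in the input, and Section 3 shows that a condition of this kind is necessary.

Suppose that observer $j$ chooses an observable $X_j$ on $B_j$. The empirical mean and variance of their readings are the operators
$$
\bar X=\frac1N\sum_jX_j,\qquad V=\frac1N\sum_jX_j^2-\bar X^2\ \ge0 .
$$

**Theorem 2.** *For every channel $\Lambda$ and every $H>0$ there is a finite POVM $M$ on $A$ with the following property. If $N\ge100$, then for all observables $X_1,\dots,X_N$ there is a real function $f$ such that*
$$
M[f]=\Lambda^\dagger(\bar X),\qquad
M[f^2]\le\Lambda^\dagger(\bar X^2)+\frac{100}{N}\operatorname{Tr}\!\big[H^{-1}\Lambda^\dagger(V)\big]\,H. \tag{1}
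$$
*In particular, if $N\ge100E$, then for every $\rho\in\mathcal S_{H,E}$,*
$$
\operatorname{Tr}\rho M[f]=\frac1N\sum_j\operatorname{Tr}\Lambda_j(\rho)X_j,\qquad
\operatorname{Tr}\rho M[f^2]\le\frac1N\sum_j\operatorname{Tr}\Lambda_j(\rho)X_j^2. \tag{2}
$$

*Outline of the proof.* The POVM has two stages. We first measure a random half of the fragments, in a way that does not depend on the $X_j$. The record predicts the empirical mean of the other half with a squared error of order $V/N$. We then apply a tomographic measurement to what remains of the input, and use it to remove the bias of this prediction. The noise added in the second stage is proportional to the squared error of the first. This gives (1).

The error in (1) is thus proportional to the disagreement $V$ among the observers. The reading of a randomly chosen observer has second moment $\bar X^2+V$, so for $N\ge100E$ their disagreement absorbs the error completely. Details are in Appendix A. $\square$

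The POVM is fixed before the observers choose what to measure, and $f$ does not depend on the input. To state the consequences, let a random variable $\Theta$ be encoded in a finite ensemble $\{p_\theta,\rho_\theta\}$ of inputs. Let $I(\Theta:M)$ be its mutual information with the outcome of $M$. Let $I_{\rm acc}(\Theta:B_j)$ be the largest mutual information obtainable by measuring $B_j$.

**Corollary 3.** *Let $N\ge100E$ and let $M$ be as in Theorem 2.*

1. *At every state of $\mathcal S_{H,E}$ and in every direction, the Fisher information of $M$ is at least the average quantum (symmetric logarithmic derivative) Fisher information of the fragments.*
2. *If $\Theta$ is real and $\sum_\theta p_\theta\rho_\theta\in\mathcal S_{H,E}$, the least mean square error in estimating $\Theta$ from $M$ is at most the average of the least errors attainable from the individual fragments.*
3. *If every $\rho_\theta$ lies in $\mathcal S_{H,E}$, then*
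$$
\frac1N\sum_jI_{\rm acc}(\Theta:B_j)\le I(\Theta:M). \tag{3}
$$

In (3) the observers may adapt their measurements to the ensemble, while the same $M$ serves for all ensembles. We illustrate the result with three choices of $H$.

*Case of depolarised inputs.* For $H=\mathbb 1/\lambda$ and $E=1/\lambda$, the set $\mathcal S_{H,E}$ consists of the states with all eigenvalues at least $\lambda$, and the threshold is $N\ge100/\lambda$. In particular, $100d/p$ fragments suffice for all inputs of the form $(1-p)\rho+p\mathbb 1/d$.

*Case of a known average state.* For a full-rank state $\sigma$, take $H=\sigma^{-1}$ and $E=d$. Part 2 then covers every ensemble with average $\sigma$, including ensembles of pure states, as soon as $N\ge100d$. The spectrum of $\sigma$ plays no role.

*Case of an energy constraint alone.* Suppose only that $\operatorname{Tr}\rho H\le E$, $N\ge100$ and $\|X_j\|\le1$. By (1), the mean is still reproduced exactly, and the excess variance is at most $100E\operatorname{Tr}H^{-1}/N$. The factor $E\operatorname{Tr}H^{-1}$ is the quantity $E/c_f^2$ of [7].

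Corollary 3 concerns the average over all fragments, and observers who measure them. The next result lifts both restrictions at an exponentially small cost. Here $\chi(\Theta:B_j)$ is the Holevo information of the ensemble $\{p_\theta,\Lambda_j(\rho_\theta)\}$.

**Theorem 4.** *For any $N$, the POVM of Theorem 2 can be chosen so that, for every $E$, every ensemble of states in $\mathcal S_{H,E}$ and every non-empty set $S$ of fragments,*
$$
\frac1{|S|}\sum_{j\in S}\chi(\Theta:B_j)\le I(\Theta:M)+8E\,e^{-|S|/(300E)}. \tag{4}
$$

*Outline of the proof.* The random half used to build $M$ splits $S$ nearly evenly, except with exponentially small probability. A version of (1) therefore holds for $S$. Since averages over $S$ almost commute, $M$ dominates a quantum Fisher information that is larger than the usual one. We compare this quantity with the Hessian of the relative entropy and integrate. See Appendix B. $\square$

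Applying (4) to the set of fragments with $\chi(\Theta:B_j)>I(\Theta:M)+\varepsilon$, where $0<\varepsilon<1$, shows that there are at most $300E\ln(8E/\varepsilon)$ of them. This number is independent of $N$, although the exceptional fragments may depend on the ensemble.

## 3. Testing optimality of the threshold with an erasure channel

Consider the channel that sends its input to one uniformly random fragment, and an orthogonal erasure flag to all the others. Its marginals are not measure-and-prepare for any $N$. Exact simulation of the fragments is therefore impossible, even though Theorem 2 applies.

**Proposition 5.** *Let $d\ge3$ and $0<\lambda<1/d$. Suppose that, for this channel, some POVM satisfies (3) for all ensembles of states $\rho_\theta\ge\lambda\mathbb 1$. Then $N\ge1/(3\lambda)$.*

*Outline of the proof.* We encode a bit in a small eigenvalue of the input. An observer who knows the eigenvector obtains Fisher information of order $1/(N\lambda)$. A fixed POVM obtains only a constant for some eigenvector. The calculation is in Appendix C. $\square$

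For $d\ge3$, the number of fragments needed for (3) to hold for all channels on these inputs thus lies between $1/(3\lambda)$ and $\lceil100/\lambda\rceil$. Letting $\lambda\to0$ shows that no finite number suffices for unrestricted inputs.

## 4. Quantum discord from redistribution to finitely many parties

Let $\rho_{RA}$ be a bipartite state. Let $J(\rho)$ be the largest mutual information between $R$ and the outcome of a measurement on $A$. The discord is $I(R:A)-J(\rho)$. Define
$$
g_N(\rho)=\sup_\Lambda\frac1N\sum_jI(R:B_j)_{(\mathrm{id}\otimes\Lambda)(\rho)}-J(\rho),
$$
where the supremum runs over channels from $A$ to $N$ fragments of arbitrary finite dimension. Broadcasting the outcome of an optimal measurement shows that $g_N\ge0$. The operational interpretation of discord in [2,7] is the statement that $g_N\to0$.

**Theorem 6.** *(a) If $\rho_{RA}\ge\lambda\,\mathbb 1_R\otimes\rho_A$ with $\lambda>0$, then for all $N$,*
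$$
g_N(\rho)\le11\lambda^{-4}e^{-\lambda^6N/35}. \tag{5}
$$
*(b) If $\rho_{RA}$ has full rank and non-zero discord, there is $C=C(\rho)$ such that $g_N(\rho)\ge e^{-CN}$ for all $N\ge1$.*

*Outline of the proof.* For (a) we measure fragments one after another, as in [2]. At each step there are two possibilities. If the remaining information is redundant, one more measurement recovers a fixed fraction of it. If it is not, a block of fragments holds much more than a single fragment, and measuring several blocks closes the gap.

For (b) we make the optimal measurement slightly unsharp, broadcast its outcome, and give the residual system to one party. Unsharpness $\epsilon$ costs every party $O(\epsilon)$, while that party gains an amount of order $\epsilon\ln(1/\epsilon)$. The full proof is in Appendix D. $\square$

Every full-rank state satisfies the hypothesis of (a). Hence $g_N=e^{-\Theta(N)}$ for all full-rank states with non-zero discord. Taking $R$ classical in (b) also shows that the error in Theorem 4 cannot decay faster than exponentially.

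## 5. Conclusions and outlook

For finite-dimensional systems and inputs bounded away from singular states, finitely many fragments suffice for one measurement to be at least as informative as the average observer. For depolarised inputs and $d\ge3$, we determined the required number up to a constant factor. If the observers keep their fragments as quantum systems, an advantage can remain, but it is exponentially small. The polynomial rates found for the diamond norm therefore understate how quickly the observers' information about such inputs becomes classical.

We did not optimise the constants, and our results do not bound the diamond norm. It remains open whether a single POVM can satisfy (3) exactly on every sufficiently large set of fragments. It would also be interesting to determine the behaviour of $g_N$ for singular mixed states and for the infinite-dimensional states of [7].

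## Appendix A. Construction of the measurement

For a set $T$ of fragments, $\bar X_T$ and $V_T$ denote the empirical mean and variance of $(X_j)_{j\in T}$.

The first stage rests on an auxiliary no-broadcasting estimate. We prove it by the argmax rounding method of [5], which combines duality with optimality conditions at the product vector closest to an eigenvector.

**Lemma A1.** *Let $Q$ be a set of fragments, $C$ another system, and $\omega\ge0$ an operator on $C\otimes B_Q$. There is a finite POVM $\{Z_z\}$ on $B_Q$ with the following property. For every observable $Y$ on $C$ there are real numbers $x_z$ such that, for all $T\subseteq Q$ with $t=|T|\ge3$ and all observables $(X_j)_{j\in T}$,*
$$
\sum_z\operatorname{Tr}\omega\big[(Y-x_z)^2\otimes Z_z\big]\le\operatorname{Tr}\omega K,\qquad
K=2(Y-\bar X_T)^2+\frac4{t-2}V_T. \tag{A1}
$$

*Proof.* By rescaling and enlarging $C$, we may assume that $\omega$ is a pure state. We seek a probability measure $\mu$ on unit vectors $u\in C$, with average state $\omega_C$, such that
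$$
\int\operatorname{Var}_u(Y)\,d\mu(u)\le\operatorname{Tr}\omega K \tag{A2}
$$
for all choices of $Y$, $T$ and $(X_j)$.

This suffices. By Carathéodory's theorem, $\mu$ can be given finite support without changing $\int|u\rangle\langle u|^{\otimes2}d\mu$. Every finite ensemble $\{\mu_z,u_z\}$ for $\omega_C$ is prepared by a POVM on the purifying system $B_Q$ [11]. We then take $x_z=\langle u_z|Y|u_z\rangle$.

Suppose that no such $\mu$ exists. By weak compactness, finitely many of the constraints (A2) are already incompatible. The separating hyperplane theorem gives weights $w_\alpha\ge0$ and a Hermitian $\Gamma$ on $C$ such that, with $\mathcal K=\Gamma+\sum_\alpha w_\alpha K_\alpha$,
$$
\langle u|\Gamma|u\rangle+\sum_\alpha w_\alpha\operatorname{Var}_u(Y_\alpha)>\operatorname{Tr}\omega\mathcal K
\quad\text{for all unit }u. \tag{A3}
$$
Let $\psi$ be an eigenvector of $\mathcal K$ with the lowest eigenvalue $e$, so that $e\le\operatorname{Tr}\omega\mathcal K$. Choose a unit product vector $\phi=u\otimes\bigotimes_{j\in Q}v_j$ maximising $|\langle\phi|\psi\rangle|$, and rescale $\psi$ so that $\langle\phi|\psi\rangle=1$. Optimality in each factor gives
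$$
\langle\phi|O|\psi\rangle=\langle O\rangle_\phi\quad\text{for every }O\text{ acting on one factor}. \tag{A4}
$$

Let $W=\sum_iW_i$ be a sum of observables on distinct factors, possibly including $C$. Define the real quadratic form
$$
q(W)=\operatorname{Re}\langle\phi|W^2|\psi\rangle-\langle W\rangle_\phi^2 .
$$
We claim that
$$
0\le q(W)\le2\operatorname{Var}_\phi(W). \tag{A5}
$$
By (A4) we may centre each $W_i$. Then $q(W)=\operatorname{Var}_\phi(W)+2\operatorname{Re}c$, where $c=\sum_{i<j}\langle\phi|W_iW_j|\psi\rangle$. For small complex $\zeta$, the product vector $\bigotimes_i(\mathbb 1+\zeta W_i)\phi$ has norm $1+\frac12|\zeta|^2\operatorname{Var}_\phi(W)+O(|\zeta|^4)$. Its overlap with $\psi$ is $1+\bar\zeta^2c+O(|\zeta|^3)$. Maximality gives $2|c|\le\operatorname{Var}_\phi(W)$, which proves (A5).

Since $q$ is non-negative, (A4) and (A5) yield
$$
\operatorname{Var}_u(Y)=q(Y)\le2q(Y-\bar X_T)+2q(\bar X_T)
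\le2\operatorname{Re}\langle\phi|(Y-\bar X_T)^2|\psi\rangle+4\operatorname{Var}_\phi(\bar X_T).
$$
They also yield
$$
\operatorname{Re}\langle\phi|V_T|\psi\rangle
=\frac1t\sum_{j\in T}\langle X_j^2\rangle_\phi-\langle\bar X_T\rangle_\phi^2-q(\bar X_T)
\ge(t-2)\operatorname{Var}_\phi(\bar X_T),
$$
because $\frac1t\sum_j\operatorname{Var}_\phi(X_j)=t\operatorname{Var}_\phi(\bar X_T)$. Hence $\operatorname{Var}_u(Y)\le\operatorname{Re}\langle\phi|K|\psi\rangle$. The left side of (A3) is therefore at most $\operatorname{Re}\langle\phi|\mathcal K|\psi\rangle=e$, a contradiction. $\square$

The second stage applies the estimator of classical shadow tomography [12] to each spectral layer of a positive operator. Inverses are taken on the support.

**Lemma A2.** *Every $P\ge0$ is a finite sum $\sum_im_i$ of positive operators with the following property. For every Hermitian $D$ supported in the support of $P$ there are real numbers $y_i$ with*
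$$
\sum_iy_im_i=D,\qquad\sum_iy_i^2m_i\le6\operatorname{Tr}[DP^{-1}D]\,\mathbb 1 .
$$

*Proof.* First let $\Pi$ be a projector of rank $r$, let $u$ be a Haar-random unit vector in its range, and let $O=\Pi O\Pi$ be Hermitian. Set $y(u)=(r+1)\langle u|O|u\rangle-\operatorname{Tr}O$. The first three Haar moments give $r\,\mathbb E|u\rangle\langle u|=\Pi$, $r\,\mathbb E\,y|u\rangle\langle u|=O$, and
$$
r\,\mathbb E\,y^2|u\rangle\langle u|
=\frac{r+1}{r+2}\big(\Pi\operatorname{Tr}O^2+2O^2\big)+\frac{O^2-(O+\Pi\operatorname{Tr}O)^2}{r+2}
\le3\operatorname{Tr}[O^2]\,\mathbb 1 .
$$
By Carathéodory's theorem, Haar measure can be replaced by a finitely supported measure with the same three moments.

Now let $p_1\ge\dots\ge p_n>0$ be the non-zero eigenvalues of $P$, and put $p_{n+1}=0$. Then $P=\sum_r(p_r-p_{r+1})\Pi_r$, where $\Pi_r$ projects on the first $r$ eigenvectors. Decompose each $\Pi_r$ as above. Given $D$, set $\hat D_{ab}=D_{ab}/\min(p_a,p_b)$ and use $O=\Pi_r\hat D\Pi_r$ in layer $r$. The first moments sum to $D$. The second moments sum to at most the identity times
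$$
3\sum_r(p_r-p_{r+1})\operatorname{Tr}(\Pi_r\hat D\Pi_r)^2
=3\sum_{a,b}\frac{|D_{ab}|^2}{\min(p_a,p_b)}\le6\operatorname{Tr}[DP^{-1}D].\qquad\square
$$

**The POVM.** Choose $Q$ uniformly among the sets of $\lceil N/2\rceil$ fragments. Apply Lemma A1 with $\omega=\Lambda(H^{-1})$ and with $C$ the remaining fragments. Define the completely positive maps
$$
\Phi_z(O)=H^{-1/2}\Lambda^\dagger(O\otimes Z_z)H^{-1/2},
$$
and decompose $P_z=\Phi_z(\mathbb 1)=\sum_im_{z,i}$ by Lemma A2. Since $\sum_zP_z=H^{-1}$, the operators $H^{1/2}m_{z,i}H^{1/2}$ form a POVM $M^Q$. The POVM $M$ draws $Q$, performs $M^Q$, and reports $(Q,z,i)$. It depends only on $\Lambda$ and $H$.

**Lemma A3.** *Let $S$ be a set of $k$ fragments. Let $3\le t\le k-1$ be a possible value of $|Q\cap S|$, and let $M^{(t)}$ be $M$ conditioned on this value. For all observables $(X_j)_{j\in S}$ there is $f$ with*
$$
M^{(t)}[f]=\Lambda^\dagger(\bar X_S),\qquad
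M^{(t)}[f^2]\le\Lambda^\dagger(\bar X_S^2)+\eta(k,t)\operatorname{Tr}\!\big[H^{-1}\Lambda^\dagger(V_S)\big]H,
$$
*where*
$$
\eta(k,t)=\frac{t}{(k-t)(k-1)}+\frac{12k^2}{t(k-t)(k-1)}+\frac{24}{t-2}.
$$

*Proof.* Fix $Q$, and put $T=S\cap Q$ and $Y=\bar X_{S\setminus Q}$. Take $x_z$ from Lemma A1 and set $D_z=\Phi_z(Y-x_z)$. By the Schwarz inequality for completely positive maps, $D_z$ is supported in the support of $P_z$, and
$$
D_zP_z^{-1}D_z\le\Phi_z\big((Y-x_z)^2\big).
$$
Take $y_{z,i}$ from Lemma A2 applied to $D_z$, and let $f=x_z+y_{z,i}$. Then $\sum_{z,i}fm_{z,i}=\sum_z\Phi_z(Y)$. Using $2x_zY-x_z^2\le Y^2$ and (A1), we also have
$$
\sum_{z,i}f^2m_{z,i}=\sum_z\Phi_z(2x_zY-x_z^2)+\sum_{z,i}y_{z,i}^2m_{z,i}
\le\sum_z\Phi_z(Y^2)+6\operatorname{Tr}[\omega K]\,\mathbb 1 .
$$
Thus $M^Q[f]=\Lambda^\dagger(Y)$ and $M^Q[f^2]\le\Lambda^\dagger(Y^2)+6\operatorname{Tr}[\omega K]H$.

Given its size, $T$ is a uniformly random subset of $S$. The $X_j$ commute, so the formulas for sampling without replacement hold as operator identities:
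$$
\mathbb EY=\bar X_S,\qquad\mathbb EY^2=\bar X_S^2+\frac{t\,V_S}{(k-t)(k-1)},\qquad
\mathbb E(Y-\bar X_T)^2=\frac{k^2V_S}{t(k-t)(k-1)}.
$$
Moreover $\mathbb EV_T\le V_S$. The claim follows by averaging and using $\Lambda^\dagger(V_S)\le\operatorname{Tr}[H^{-1}\Lambda^\dagger(V_S)]H$. $\square$

*Proof of Theorem 2.* Apply Lemma A3 with $k=N$ and $t=\lceil N/2\rceil$. For $N\ge100$,
$$
N\eta\le\frac{N(N+1)}{(N-1)^2}+\frac{48N^3}{(N^2-1)(N-1)}+\frac{48N}{N-4}<100,
$$
which gives (1). If $\rho\in\mathcal S_{H,E}$ and $N\ge100E$, the expectation of the last term of (1) is at most $\operatorname{Tr}\rho\Lambda^\dagger(V)$. Since $\bar X^2+V=\frac1N\sum_jX_j^2$, we obtain (2). $\square$

## Appendix B. Proofs of Corollary 3 and Theorem 4

We recall standard facts on monotone metrics [13]. Let $\sigma\ge0$ have non-zero eigenvalues $p_a$, and let $\delta$ be Hermitian and supported in the support of $\sigma$. For $0<s<1$ define
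$$
F_s(\sigma,\delta)=\max_X\big\{2\operatorname{Re}\operatorname{Tr}\delta X-s\operatorname{Tr}\sigma X^\dagger X-(1-s)\operatorname{Tr}\sigma XX^\dagger\big\}
=\sum_{a,b}\frac{|\delta_{ab}|^2}{sp_a+(1-s)p_b}. \tag{B1}
$$
The following properties are immediate from (B1) and the Schwarz inequality.

- $F_s$ does not increase under channels, and $\sigma'\ge c\sigma$ implies $F_s(\sigma',\delta)\le F_s(\sigma,\delta)/c$.
- $F_s=F_{1-s}\le\operatorname{Tr}\delta^2\sigma^{-1}$, and $F_s\le F_{1/2}/(2s)$ for $s\le1/2$.
- For $s=1/2$, the usual quantum Fisher information, the maximiser can be taken Hermitian. Measuring it yields classical Fisher information $F_{1/2}$.

The Fisher information of a POVM is $F_M(\sigma,\delta)=\max_f\{2\operatorname{Tr}\delta M[f]-\operatorname{Tr}\sigma M[f^2]\}$. Finally, $F=\int_0^1F_s\,ds$ is the Hessian of the relative entropy. For states with the same support and $\delta=\rho-\sigma$, Taylor's formula gives
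$$
D(\rho\|\sigma)=\int_0^1(1-h)\,F(\sigma+h\delta,\delta)\,dh. \tag{B2}
$$
The same formula, with $F_M$, holds for the outcome distributions of $M$. Integrating a quadratic comparison in this way is familiar from the theory of less noisy channels [14].

*Proof of Corollary 3.* Choose for $X_j$ the Hermitian maximisers of $F_{1/2}(\Lambda_j\sigma,\Lambda_j\delta)$. The identity in (1) and the inequality in (2) give
$$
\frac1N\sum_jF_{1/2}(\Lambda_j\sigma,\Lambda_j\delta)\le F_M(\sigma,\delta)
$$
for all $\sigma\in\mathcal S_{H,E}$ and all Hermitian $\delta$. This is part 1.

For part 2, let $\sigma=\sum p_\theta\rho_\theta$ and $\delta=\sum p_\theta\theta\rho_\theta$. The least mean square error from any POVM is $\mathbb E\Theta^2$ minus its Fisher information at $(\sigma,\delta)$. For a POVM on $B_j$, that Fisher information is at most $F_{1/2}(\Lambda_j\sigma,\Lambda_j\delta)$, so part 1 applies.

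For part 3, fix a measurement on each fragment. Apply part 1 along the segment from $\sigma$ to $\rho_\theta$, which lies in $\mathcal S_{H,E}$. Integrate with (B2) and average over $\theta$. $\square$

**Lemma B1.** *Let $0<s\le0.45$ and $\epsilon=e^{-1/(3s)}$. Then $\int_\epsilon^{1-\epsilon}F_{s'}\,ds'\le F_s$.*

*Proof.* Put $a=1-2s$ and $b=1-2\epsilon>0$. Symmetrise the sum in (B1), and rescale each pair of eigenvalues to $1\pm r$. It suffices to prove
$$
\frac{\operatorname{artanh}(br)}r\le\frac1{1-a^2r^2}\qquad(0<r<1).
$$
The power series of $\operatorname{artanh}$ gives $(1-r^2)\operatorname{artanh}(br)/r\le1-\frac23r^2$. Convexity gives $\operatorname{artanh}(br)\le r\operatorname{artanh}b\le r/(6s)$. Since $1-a^2\le4s$, it follows that $(1-a^2)\,r\operatorname{artanh}(br)\le\frac23r^2$. Adding these two bounds proves the claim. $\square$

*Proof of Theorem 4.* Let $k=|S|$. Let $\sigma\in\mathcal S_{H,E}$, and let $\delta=\rho-\rho'$ be a difference of two states in this set. Write $\bar F_s$ and $\bar F$ for the averages over $j\in S$ of $F_s$ and $F$ at $(\Lambda_j\sigma,\Lambda_j\delta)$. Since $\delta^2\le2(\rho+\rho')$ and $\sigma^{-1}\le H$, we have $\bar F_s\le4E$ for all $s$. By (B2), it suffices to show
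$$
\bar F\le F_M(\sigma,\delta)+16E\,e^{-k/(300E)}. \tag{B3}
$$
This is trivial for $k<200E$, so assume $k\ge200E$.

The variable $t=|Q\cap S|$ is hypergeometric, with mean within $1/2$ of $k/2$. Hoeffding's bound $\Pr(|t-\mathbb Et|\ge x)\le2e^{-2x^2/k}$ [15] shows that $k/4\le t\le3k/4$ except with probability $\pi\le2e^{-k/9}$. In this range $\eta(k,t)\le170/k$. Put $\gamma=170E/k\le1$ and
$$
s=\frac\gamma2+\frac{1-\gamma}{2k}\le\frac{86E}k<0.45 .
$$

Let $X_j$ be the maximisers of $F_s(\Lambda_j\sigma,\Lambda_j\delta)$. Let $X_j'$ be their Hermitian parts, with empirical variance $V_S'$. With expectations taken in $\Lambda(\sigma)$, set
$$
\alpha=\frac1k\sum_{j\in S}\langle X_j^\dagger X_j\rangle,\qquad\beta=\frac1k\sum_{j\in S}\langle X_jX_j^\dagger\rangle .
$$
Convexity, and the commutativity of different fragments, give
$$
\langle\bar X_S\bar X_S^\dagger\rangle\le\beta,\qquad
\langle\bar X_S^\dagger\bar X_S-\bar X_S\bar X_S^\dagger\rangle=\frac{\alpha-\beta}k. \tag{B4}
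$$
Hence $\langle\bar X_S'^2\rangle\le\beta+(\alpha-\beta)/(2k)$. Also $\langle\bar X_S'^2+V_S'\rangle\le(\alpha+\beta)/2$. Combining these with weights $1-\gamma$ and $\gamma$ gives
$$
\langle\bar X_S'^2+\gamma V_S'\rangle\le s\alpha+(1-s)\beta .
$$
Use the function of Lemma A3 for $(X_j')$ when $k/4\le t\le3k/4$, and $f=0$ otherwise. This yields $F_M\ge(1-\pi)\bar F_s$. By Lemma B1,
$$
\bar F\le\bar F_s+8E\epsilon\le F_M+4E(\pi+2\epsilon),\qquad\epsilon=e^{-1/(3s)}\le e^{-k/(300E)},
$$
which proves (B3). $\square$

## Appendix C. Proof of Proposition 5

Refining $M$ can only increase $I(\Theta:M)$, so we may assume that its elements have rank one. Their total trace is $d$. Fix $\lambda<\mu<1/d$. For a rank-one projector $\Pi$, set
$$
\sigma=\mu\Pi+(1-\mu)\frac{\mathbb 1-\Pi}{d-1},\qquad\delta=\Pi-\frac{\mathbb 1-\Pi}{d-1}.
$$
Apply (3) to the equiprobable states $\sigma\pm h\delta$, letting each observer measure $\Pi$ when the input arrives. Comparing terms of order $h^2$ gives
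$$
\frac1{N\mu(1-\mu)}\le F_M(\sigma,\delta).
$$
Now choose $\Pi$ at random from the Haar measure. For each unit vector $u$, the variable $b=\langle u|\Pi|u\rangle$ has density $(d-1)(1-b)^{d-2}$. Since $\langle u|\sigma|u\rangle\ge(1-\mu)(1-b)/(d-1)$,
$$
\mathbb EF_M\le\frac d{1-\mu}\,\mathbb E\left[\frac{(d-1)b^2}{1-b}-2b+\frac{1-b}{d-1}\right]
=\frac d{(d-2)(1-\mu)}\le\frac3{1-\mu}.
$$
Thus $N\ge1/(3\mu)$, and we let $\mu\downarrow\lambda$. $\square$

## Appendix D. Proof of Theorem 6

### D.1. Comparison inequalities

Let $r=\dim R$. Taking the trace of the hypothesis gives $r\le1/\lambda$. Let $\tau_{RB}$ be obtained from $\rho_{RA}$ by a completely positive map on $A$, followed by normalisation. The hypothesis and the general bound $\tau_{RB}\le r\,\mathbb 1\otimes\tau_B$ show that both $\tau_{RB}$ and $\tau_R\otimes\tau_B$ lie between $\lambda\,\mathbb 1\otimes\tau_B$ and $\lambda^{-1}\mathbb 1\otimes\tau_B$.

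Expand $\tau_{RB}-\tau_R\otimes\tau_B=\sum_{i=1}^{r^2}O_i\otimes\delta_i$ in an orthonormal Hermitian basis $\{O_i\}$. Set
$$
K_s(B)=\sum_iF_s(\tau_B,\delta_i),\qquad K(B)=\int_0^1K_s(B)\,ds .
$$
As in [16], formula (B2) gives
$$
\frac\lambda2K(B)\le I(R:B)\le\frac1{2\lambda}K(B). \tag{D1}
$$
Measure the optimal observable for the largest term of $K_{1/2}(B)$, and apply (D1) to the outcome. This shows that $K_{1/2}(B)\le2r^2J(\tau_{RB})/\lambda$. Also $\pm\delta_i\le2\tau_B$, so $K_s(B)\le4r^2$.

Put $\kappa=\lambda^{-4}$. For $L>0$, split the integral $K=2\int_0^{1/2}K_s\,ds$ at $s=e^{-L}/2$. We get $K\le LK_{1/2}+4r^2e^{-L}$, and hence
$$
I(R:B)\le\kappa L\,J(\tau_{RB})+2\kappa e^{-L}. \tag{D2}
$$

Next, let $B=B_1\cdots B_m$ with $m=\lceil4/\lambda^2\rceil$, and suppose that $\tau$ is invariant under permutations of the fragments. Average a single-fragment maximiser of (B1) over the $m$ fragments. By (B4), $K_s(B_1)\le K_{ms}(B)$ for $ms\le1/2$. Splitting the integral at $s=1/(2m)$ gives $K(B_1)\le K_{1/2}(B_1)\ln m+K(B)/m$. Therefore
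$$
I(R:B_1)\le\kappa\ln m\,J(\tau_{RB_1})+\tfrac14I(R:B_1\cdots B_m). \tag{D3}
$$

### D.2. Upper bound

Fix a channel and put $\bar I=\frac1N\sum_jI(R:B_j)$. Permute the fragments at random and attach to each its original label. The resulting state is permutation invariant, and each new fragment has mutual information $\bar I$ with $R$.

We measure fragments adaptively. Let $Z$ be the current record and put $y=\bar I-I(R:Z)$. Since $Z$ is the outcome of a measurement on $A$, we always have $\bar I-J(\rho)\le y$. Let $I_n(Z)$ be the mutual information between $R$ and $n$ unmeasured fragments, conditional on $Z$. The chain rule gives $I_1(Z)\ge y$. The conditional states remain permutation invariant, so (D2) and (D3) apply to them and can be averaged over $Z$.

Fix $L\ge1$. We show how to reach $y\le4\kappa e^{-L}$. Initially $y\le2\ln r\le4\kappa$.

As long as $I_m(Z)\le2I_1(Z)$, inequality (D3) shows that measuring one more fragment reduces $y$ by at least $y/(2\kappa\ln m)$. If this case persists for $\lceil2\kappa L\ln m\rceil$ steps, we are done.

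Otherwise we reach a record $Z$ with $I_m(Z)>2I_1(Z)\ge2y$, and we may assume $y>4\kappa e^{-L}$. Keep this value of $y$ fixed. For any extension $Z'$ of $Z$ with $I(R:Z')\le\bar I$, data processing and symmetry give
$$
I_m(Z')\ge I(R:Z)+I_m(Z)-I(R:Z')\ge y .
$$
By (D2), measuring a fresh block of $m$ fragments then increases $I(R:Z')$ by at least $y/(2\kappa L)$. After at most $\lceil2\kappa L\rceil$ blocks, $I(R:Z')\ge\bar I$.

Including one spare block, the procedure needs at most $7\kappa mL\le35\lambda^{-6}L$ fragments. If $\lambda^6N\ge35$, take $L=\lambda^6N/35$ to obtain (5). Otherwise (5) follows from $\bar I\le4\kappa$. $\square$

### D.3. Lower bound

Take an optimal POVM for $J(\rho)$ with finitely many rank-one elements $M_l=a_l|v_l\rangle\langle v_l|$, $l=1,\dots,n$, where $a_l>0$. For $v=v_l$ and a unit vector $w\perp v$, define the operator on $R$
$$
T(v,w)=\langle w|\rho_{RA}|v\rangle-\frac{\langle w|\rho_A|v\rangle}{\langle v|\rho_A|v\rangle}\,\langle v|\rho_{RA}|v\rangle .
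$$

We claim that some $T(v_l,w)$ is non-zero. Suppose not, and put $\rho_O=\operatorname{Tr}_R[O\rho_{RA}]$ for Hermitian $O$ on $R$. Then $\rho_Ov_l=c_l(O)\rho_Av_l$ with real $c_l(O)$. It follows that $\rho_A^{-1}\rho_O=\sum_lc_l(O)M_l$ is Hermitian, so $\rho_O$ commutes with $\rho_A$. The operators $\rho_A^{-1}\rho_O$ also commute with one another, since the $v_l$ are a spanning set of common eigenvectors. Thus all the $\rho_O$ commute. The state is then classical on $A$ and has zero discord, contrary to the hypothesis.

Fix $v=v_{l_0}$ and $w$ with $T=T(v,w)\ne0$. Apply the instrument with Kraus operators
$$
\big((1-\epsilon)M_l+\epsilon\mathbb 1/n\big)^{1/2}.
$$
Give its outcome $Z$ to every party, and the residual system $A'$ to the first. The average mutual information is
$$
I(R:Z)+\frac1N\,I(R:A'|Z).
$$
Since $\rho_{RA}$ has full rank, $I(R:Z)$ is smooth at $\epsilon=0$. Thus $I(R:Z)\ge J(\rho)-C_1\epsilon$ for small $\epsilon$.

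The Kraus operator for $l_0$ is proportional to $|v\rangle\langle v|+\xi(\mathbb 1-|v\rangle\langle v|)$, where $\xi^2/\epsilon$ tends to a positive constant. The corresponding conditional state $\tau_{RA'}$ satisfies
$$
\langle w|\tau_{A'}|w\rangle\le C_2\epsilon,\qquad
\langle w|\tau_{RA'}-\tau_R\otimes\tau_{A'}|v\rangle=\xi\left(\frac{T}{\langle v|\rho_A|v\rangle}+O(\epsilon)\right).
$$
Taking $X$ proportional to $|v\rangle\langle w|$ in (B1) gives $K_s(A')\ge c_1\epsilon/(1-s+C_2\epsilon)$. The probability of $l_0$ is bounded away from zero. Integrating over $s$ and using (D1), we obtain $I(R:A'|Z)\ge c_2\epsilon\ln(1/\epsilon)$. Hence
$$
g_N(\rho)\ge\epsilon\left(\frac{c_2}N\ln\frac1\epsilon-C_1\right)\qquad(0<\epsilon\le\epsilon_0),
$$
where all constants are positive and depend only on $\rho$. Choosing $\epsilon=e^{-CN}$ with $C=\max\{(C_1+1)/c_2,\ \ln(1/\epsilon_0)\}$ gives $g_N(\rho)\ge e^{-CN}$. $\square$
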